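\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ML}{\widehat\theta_{\mathrm{ML}}}

\begin{document}

\title{\bf A short proof of the correct convergence rate of dimension reduction estimators in generalized linear latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a latent variable model is an integral, which the Dimension Reduction Method (DRM) replaces by Gauss--Hermite sums of dimension at most $s$. Bianconcini, Cagnone and Rizopoulos (2015) state that, with $n$ subjects, $p$ binary items and $n_q$ nodes, the resulting estimator has error $O_p[\max(n^{-1/2},p^{-\lfloor n_q/3\rfloor-1})]$. We show that this is false in general, and give a short proof of the correct rate, in which $n_q$ is replaced by $\min(s,n_q-1)$. The proof applies Taylor's formula to a single even function of one variable. Counterexamples show that it gives the original rate for every choice of $1\le s<q$ and $n_q$ for which that rate holds in general, $q$ being the number of latent variables. We also prove in a few lines the theorem of Xu and Rahman on which the method rests.
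\end{abstract}

\section{Introduction}

Abilities, attitudes and health conditions are usually measured through a battery of items. Generalized Linear Latent Variable Models (GLLVMs) explain the dependence among $p$ such items by $q$ unobserved variables \citep{MK00}. For binary items, a response pattern $y\in\{0,1\}^p$ has probability
\begin{equation}\label{marg}
f(y;\theta)=\int_{\mathbb R^q} g(y\mid b)h(b)\,db,\qquad
g(y\mid b)=\prod_{j=1}^p\frac{e^{y_j\eta_j}}{1+e^{\eta_j}},\qquad \eta_j=\alpha_{0j}+\alpha_j^Tb,
\end{equation}
where $h$ is the $N(0,\Psi)$ density. The vector $\theta$ collects the intercepts, the loadings and $\Psi$, some of which may be fixed or linearly constrained.

The integral (\ref{marg}) has to be approximated. The usual choices are the Laplace approximation \citep{HRV04} and Adaptive Gauss--Hermite (AGH) quadrature with $n_q$ nodes per dimension. The error of AGH was studied by \citet{LP94} and, for GLLVMs, by \citet{B14}. \citet{JA20} corrected its order to $p^{-\lfloor(n_q+2)/3\rfloor}$. \citet{BST24} proved a stochastic version for symmetric rules with a given degree of polynomial exactness, and \citet{BST26} treated two-level mixed models. \citet{N26} showed that adaptive quadrature can fail when the curvature at the mode vanishes.

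AGH needs $n_q^q$ evaluations of the integrand. To lower this cost, \citet{BCR15}, henceforth BCR, proposed the Dimension Reduction Method (DRM), which uses only integrals of dimension at most $s<q$. Their starting point, Theorem~1 of BCR, is an identity due to \citet{XR04}. Their main result, Proposition~1 of BCR, asserts that under unspecified regularity conditions the estimator based on $n$ subjects satisfies
\begin{equation}\label{claim}
\widehat\theta-\theta_0=O_p\big[\max\big(n^{-1/2},\,p^{-\lfloor n_q/3\rfloor-1}\big)\big],
\end{equation}
with no dependence on $s$.\footnote{All statements attributed to BCR refer to the preprint. Its text points to appendices for the proof, but these are absent from the version we consulted. A journal version is \citet{BCR17}.}

In this paper we give short proofs of the Xu--Rahman identity and of the convergence rate. The identity is proved at full strength. \emph{We cannot prove (\ref{claim}) as stated, because it is false.} For instance, there is a regular two-factor model in which the estimator with $s=1$ has an error of exact order $p^{-1}$, however many nodes are used. The exponent that we prove is
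\begin{equation}\label{r}
r=\lfloor d/3\rfloor+1,\qquad
d=\begin{cases}\min(s,n_q-1)&\text{if } s<q,\\ n_q-1&\text{if } s=q.\end{cases}
\end{equation}
We show that it is attained whenever $q\ge2$, $s\ge1$ and $n_q\ge3$. Hence, for $1\le s<q$, the rate (\ref{claim}) holds over the class of regular models exactly when $r=\lfloor n_q/3\rfloor+1$, and our proof covers all these cases.

The usual analysis of adaptive quadrature multiplies out the Taylor series of the integrand, sorts the products by order, and treats the tails of the integral separately. We instead regard the quadrature error as a smooth even function of $\varepsilon=p^{-1/2}$ and observe that it has a zero of order at least $2r$ at the origin. Since this holds for every $\theta$, the same step bounds the error of the score. One inequality then gives the rate of the estimator, without a preliminary consistency argument.

Several ingredients are known. Taylor expansion in the small parameter is a familiar route to Laplace expansions; see \citet{K24}. The link between polynomial exactness and the exponent is that of \citet{JA20} and \citet{BST24}. Controlling an approximate estimator through the error of the score is the approach of \citet{O17}, and the inequality we use for it is standard in optimization \citep{BS00}.

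Section~2 describes the DRM and proves the Xu--Rahman identity. Section~3 states the rate, Section~4 shows that it is sharp, and Section~5 concludes. The proof of the rate is in Appendices A and B. Appendix C is needed only for the counterexamples.

\section{The dimension reduction approximation of the likelihood}

The function $L(b)=\log g(y\mid b)+\log h(b)$ is strictly concave. Let $\widehat b$ be its mode, and write $\widehat\Sigma=-L''(\widehat b)^{-1}=\widehat C\widehat C^T$, where $\widehat C$ is the lower triangular Cholesky factor. With $E_\phi$ denoting integration against the standard normal density on $\mathbb R^q$, a change of variables gives
\begin{equation}\label{nu}
f(y;\theta)=(2\pi)^{q/2}(\det\widehat C)\,e^{L(\widehat b)}E_\phi[\nu],\qquad
\nu(z)=\exp\{L(\widehat b+\widehat Cz)-L(\widehat b)+|z|^2/2\}.
\end{equation}
For $U\subseteq\{1,\dots,q\}$, let $z_U$ be the vector $z$ with the coordinates outside $U$ set to zero. The truncated Cut-HDMR (high dimensional model representation) of $\nu$ is
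\begin{equation}\label{cut}
\widehat\nu_s(z)=\sum_{|U|\le s}(-1)^{s-|U|}\binom{q-|U|-1}{s-|U|}\nu(z_U),\qquad 0\le s\le q,
\end{equation}
where $\binom{-1}{0}=1$. Let $Q[\nu]$ be the result of applying to $\widehat\nu_s$ the product Gauss--Hermite rule for the standard normal law, with $n_q$ nodes per coordinate and weights summing to one.\footnote{Accordingly, the factor $\pi^{i/2}$ in eq.~(12) of BCR is read as $\pi^{-i/2}$.} The DRM approximation $\tilde f$ is obtained from (\ref{nu}) by putting $Q[\nu]$ in place of $E_\phi[\nu]$. The choice $s=0$ gives the Laplace approximation, and $s=q$ gives AGH.

For independent patterns $y_1,\dots,y_n$, put $\ell(\theta)=\sum_l\log f(y_l;\theta)$ and $\tilde\ell(\theta)=\sum_l\log\tilde f(y_l;\theta)$. We denote maximizers of these functions over the parameter space $\Theta$ by $\ML$ and $\widehat\theta$, respectively.

\subsection{The terms retained by the DRM}

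The following result was proved by \citet[pp.~1996--2000]{XR04}; see also \citet{KSWW10} and \citet[Theorem~4.1]{R14}. Our proof uses the classical generating function device for inclusion--exclusion formulas. The sum over subsets that appears in it is the multilinear extension of \citet{O72}.

\begin{theorem}\label{XR}
Let $\nu$ be any smooth function, and let $t_w$ be the part of its Taylor series at $0$ formed by the monomials in exactly $w$ variables. Then the Taylor series of $\widehat\nu_s$ is $t_0+\dots+t_s$. In particular, $\widehat\nu_s=t_0+\dots+t_s$ on any box centred at $0$ on which the series of $\nu$ converges absolutely to $\nu$.
\end{theorem}

\begin{proof}
The weight of $\nu(z_U)$ in (\ref{cut}) is the coefficient of $x^s$ in $x^{|U|}(1-x)^{q-|U|-1}$. A monomial whose set of variables is $V$ survives in $\nu(z_U)$ exactly when $U\supseteq V$. By the binomial theorem,
\[
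\sum_{U\supseteq V}x^{|U|}(1-x)^{q-|U|-1}=\frac{x^{|V|}}{1-x}.
\]
The coefficient of $x^s$ on the right is $1$ if $|V|\le s$, and $0$ otherwise.
\end{proof}

Thus $Q$ agrees with the product Gauss--Hermite rule on monomials in at most $s$ variables, and vanishes on all other monomials. It follows that
\begin{equation}\label{exact}
Q[P]=E_\phi[P]\quad\text{for every polynomial $P$ of degree at most $2d$.}
\end{equation}
Indeed, both sides vanish on a monomial with an odd exponent. A monomial of degree at most $2d$ with even exponents involves at most $s$ variables, each to a power at most $2n_q-2$, so it is integrated exactly. Note also that $Q$, like $E_\phi$, is invariant under $z\mapsto-z$.

\section{Asymptotic properties of the DRM-based estimators}

We keep $q$, $s$ and $n_q$ fixed and let $n,p\to\infty$. The dimension of $\theta$ may grow with $p$, so we use the norm
\[
\|\theta\|^2=p^{-1}\sum_{j=1}^p(\alpha_{0j}^2+|\alpha_j|^2)+|\Psi|^2 .
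\]
Any larger norm, such as the Euclidean one, may be used instead throughout. For a pattern $y$, define
\[
\kappa=\sup_{\theta\in\Theta}\big(1+|\widehat b|+p|\widehat\Sigma|\big),
\]
and let $\kappa_l$ and $\nu_l$ refer to $y_l$. Our regularity conditions are as follows, with constants $A,c>0$ independent of $n$ and $p$.

\begin{itemize}
\item[(R1)] $\Theta$ is convex, and $|\alpha_{0j}|$, $|\alpha_j|$, $|\Psi|$ and $|\Psi^{-1}|$ are at most $A$ on $\Theta$.
\item[(R2)] $\|\ML-\theta_0\|=O_p(n^{-1/2})$ and, with probability tending to one, $\ell(\ML)-\ell(\theta)\ge cn\|\theta-\ML\|^2$ for all $\theta\in\Theta$.
\item[(R3)] Each moment of $\kappa$ is bounded uniformly in $p$.
\item[(R4)] With probability tending to one, $Q[\nu_l]\ge c$ for all $l\le n$ and $\theta\in\Theta$.
\end{itemize}

Condition (R2) concerns only the exact likelihood. Condition (R3) is the usual requirement that the curvature at the mode be of order $p$, stated in moments because normal latent variables are unbounded. Some condition like (R4) is needed for $\tilde\ell$ to be defined, since $Q$ can have negative weights. It follows from (R1) and (R3) whenever $n$ grows at most polynomially in $p$ (Appendix~B).

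\begin{prop}[\textbf{Error rate}]\label{error}
Assume (R1), and let $r$ be given by (\ref{r}). There are constants $C$ and $N$, depending only on $A$, $q$, $s$ and $n_q$, such that for all $p$, $y$ and $\theta\in\Theta$
\[
\big|\tilde f/f-1\big|\le C\kappa^Np^{-r}.
\]
Moreover, wherever $Q[\nu]\ge c$, the derivative of $\log(\tilde f/f)$ along any unit-speed segment in $\Theta$ is at most $c^{-1}C\kappa^Np^{-r}$ in absolute value.
\end{prop}

\begin{prop}[\textbf{Consistency}]\label{cons}
Under (R1)--(R4), $\|\widehat\theta-\ML\|=O_p(p^{-r})$. Consequently,
\[
\|\widehat\theta-\theta_0\|=O_p\big[\max\big(n^{-1/2},p^{-r}\big)\big].
\]
\end{prop}

The proofs are in Appendices A and B. If $n=o(p^{2r})$, then $\sqrt n\,\|\widehat\theta-\ML\|\to0$ in probability, so $\widehat\theta$ is asymptotically normal whenever $\ML$ is. Table~\ref{tab} compares the exponents for the numbers of nodes used by BCR.

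\begin{table}[ht]
\centering
\caption{\label{tab}The exponent $r$ for $s<q$ and for AGH, and the exponent in (\ref{claim}).}
\medskip
\begin{tabular}{lcccccc}\hline
 & $s=1,2$ & $s=3,4,5$ & $s=6,7,8$ & $s\ge9$ & AGH & eq.~(\ref{claim})\\\hline
$n_q=5$ &1&2&2&2&2&2\\
$n_q=7$ &1&2&3&3&3&3\\
$n_q=11$&1&2&3&4&4&4\\\hline
\end{tabular}
\end{table}

\section{Sharpness of the rate}

A large error in the integral need not produce a large error in the estimator, because its leading term may be free of $\theta$. For example, \citet{O17} finds a score error of order $p^{-2}$ for the Laplace approximation in a binomial model. A counterexample to (\ref{claim}) must therefore concern $\widehat\theta$ itself.

\begin{prop}[\textbf{Sharpness}]\label{sharp}
Let $q\ge2$, $1\le s\le q$ and $n_q\ge3$. There is a model (\ref{marg}), with $\Psi=I$ and one unknown parameter in the loadings, that has the following property. As $p\to\infty$ through the multiples of a fixed integer, with $n=p^{2r+1}$, conditions (R1)--(R4) hold and $p^r(\widehat\theta-\theta_0)$ converges in probability to a nonzero constant.
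\end{prop}

We always have $r\le\lfloor n_q/3\rfloor+1$, with equality if $n_q\le2$. So Propositions \ref{cons} and \ref{sharp} settle the matter: \emph{for $1\le s<q$, the rate (\ref{claim}) holds in all models satisfying (R1)--(R4) if and only if $n_q$ is not a multiple of $3$ and $s\ge3\lfloor n_q/3\rfloor$.}

The models are built as follows. A \emph{design} is a finite list of item types $(c_t,a_t)\in\mathbb R\times\mathbb R^q$, occurring in rational proportions $w_t>0$, such that the $a_t$ span $\mathbb R^q$. An item of type $t$ has $\eta=c_t+a_t^TBb$, where $B$ is invertible and $b\sim N(0,I)$. Put
\[
K(u)=\sum_tw_t\log(1+e^{c_t+a_t^Tu}),
\]
and write $K^{(k)}(u)[x]$ for the $k$th derivative of $K$ in the direction $x$. For $\lambda\ge0$, let $D$ be the Cholesky factor of $\{B^TK''(u)B+\lambda I\}^{-1}$. Let $P(z)$ be the coefficient of $\varepsilon^{2r}$ in
\[
\exp\Big\{-\sum_{k=3}^{2r+2}\frac{\varepsilon^{k-2}}{k!}K^{(k)}(u)[BDz]\Big\},
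\qquad\text{and set}\qquad \Gamma(u,B,\lambda)=Q[P]-E_\phi[P].
\]
The leading term of $Q[\nu]-E_\phi[\nu]$ is then $p^{-r}\Gamma(B\widehat b,B,1/p)$. The estimator is biased at this order when $\Gamma$ varies with $B$.

\begin{lemma}\label{bias}
Fix a design, an invertible matrix $B_0$ and a matrix $B_1$. Suppose that
\[
B_0B_1^T+B_1B_0^T\ne0\qquad\text{and}\qquad
\frac{d}{d\theta}\Gamma(0,B_0+\theta B_1,0)\Big|_{\theta=0}\ne0 .
\]
Then there are $\tau,\delta>0$ such that the model $B=\tau(B_0+\theta B_1)$, $|\theta|\le\delta$, with $\theta_0=0$, has the property stated in Proposition~\ref{sharp}.
\end{lemma}

Appendix C proves the lemma and shows that its hypotheses can always be met. The following case can be checked by hand.

\paragraph{Example.} Take $q=2$, $s=1$ and any $n_q\ge3$, so that $r=1$. Half of the items have $\eta=\tau(b_1+\beta b_2)$ and the other half have $\eta=\tau b_2$, with $\beta$ unknown. Up to affine terms,
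\[
K(u)=\sum_{k=1}^2\Big(\frac{u_k^2}{16}-\frac{u_k^4}{384}+\cdots\Big).
\]
At $u=0$ and $\lambda=0$, the matrix $BD/\sqrt8$ is orthogonal. Its second column is proportional to $(\beta,1)^T$, because $D$ is lower triangular. Hence
\[
P(z)=\frac{(z_1+\beta z_2)^4+(z_2-\beta z_1)^4}{6(1+\beta^2)^2}.
\]
The rule $Q$ integrates every term of $P$ exactly except the one in $z_1^2z_2^2$, to which it assigns zero. Therefore $\Gamma(0,B,0)=-2\beta^2/(1+\beta^2)^2$. Its derivative at $\beta_0=1/2$ is $-96/125$, and the derivative of $BB^T$ is also nonzero, so Lemma~\ref{bias} applies. For a small fixed $\tau$ and $n=p^3$, the error of $\widehat\beta$ has exact order $p^{-1}$. With $5$, $7$ or $11$ nodes, (\ref{claim}) would make it $o_p(p^{-1})$.

\section{Conclusions}

The accuracy of the DRM is governed by its degree of polynomial exactness, which is limited by $s$ as well as by $n_q$. Once this degree is known, the rate of the estimator follows from Taylor's formula in one variable. For $s<q$, the exponent equals that of AGH exactly when $s\ge3\lfloor(n_q-1)/3\rfloor$. Adding nodes at a fixed $s$ eventually leaves it unchanged.

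The sharpness result concerns the worst case over regular models, and our examples have loadings shared among items. Particular models, such as those in which each item loads on a single factor, may converge faster. We have not determined their exact rates.

\appendix

\section{Error rate of the approximation}

We prove Proposition~\ref{error}. Write $X\lesssim Y$ if $|X|\le C\kappa^NY$, where $C$ and $N$ depend only on $A$, $q$, $s$, $n_q$ and the orders of the derivatives involved. A dot denotes the derivative along a unit-speed segment in $\Theta$.

\paragraph{The error as a function of one variable.} With $\sigma(t)=1/(1+e^{-t})$, put
\[
M(b)=-p^{-1}L''(b)=p^{-1}\Big\{\sum_j\sigma'(\eta_j)\alpha_j\alpha_j^T+\Psi^{-1}\Big\},\qquad D=\sqrt p\,\widehat C,
\]
so that $D^TM(\widehat b)D=I$. For $|\varepsilon|\le1$, define
\begin{equation}\label{G}
G(\varepsilon,z)=\int_0^1(1-t)\,(Dz)^TM(\widehat b+t\varepsilon Dz)(Dz)\,dt,\qquad
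\nu_\varepsilon(z)=e^{|z|^2/2-G(\varepsilon,z)} .
\end{equation}
For $\varepsilon\ne0$, Taylor's formula gives $G(\varepsilon,z)=\{L(\widehat b)-L(\widehat b+\varepsilon Dz)\}/(p\varepsilon^2)$. Thus $G$ is convex in $z$, $\nu_0=1$, and $\nu_\varepsilon=\nu$ at $\varepsilon=p^{-1/2}$. Let
\[
F(\varepsilon)=E_\phi[\nu_\varepsilon]=(2\pi)^{-q/2}\int e^{-G(\varepsilon,z)}\,dz,\qquad
R(\varepsilon)=Q[\nu_\varepsilon]-F(\varepsilon).
\]
Both functions are even, because $\nu_{-\varepsilon}(z)=\nu_\varepsilon(-z)$.

\paragraph{Its derivatives are bounded.} Every derivative of $\sigma$ is bounded. By (R1), $M$ and each of its $b$-derivatives are therefore bounded on $\mathbb R^q$. By the Cauchy--Schwarz inequality, their dotted versions at fixed $b$ are $O(1+|b|)$, and so is $p^{-1}\dot L'(b)$.

Clearly $\widehat b\lesssim1$ and $D\lesssim1$. Differentiating $L'(\widehat b)=0$ shows that the derivative of $\widehat b$ is $\widehat\Sigma\dot L'(\widehat b)\lesssim1$. Differentiating $D^TM(\widehat b)D=I$ then gives $T+T^T\lesssim1$ for $T=D^{-1}\dot D$. As $T$ is triangular, $\dot D\lesssim1$. It now follows from (\ref{G}) that
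\begin{equation}\label{dG}
\partial_\varepsilon^kG,\ \ \partial_\varepsilon^k\dot G\ \lesssim\ (1+|z|)^{k+3}\qquad(k\ge0).
\end{equation}

Since $M$ is Lipschitz, there is $\rho\in(0,1]$, with $1/\rho\lesssim1$, such that $D^TM(\widehat b+Dx)D\succeq I/2$ for $|x|\le\rho$. Hence $G\ge|z|^2/4$ for $|z|\le\rho$. Convexity and $G(\varepsilon,0)=0$ extend this to
\begin{equation}\label{tail}
G(\varepsilon,z)\ge\rho|z|/4-1\qquad\text{for all }z .
\end{equation}
By (\ref{dG}) and (\ref{tail}), we may differentiate $F$ under the integral sign. Since $Q$ is a fixed finite sum, we obtain, uniformly in $|\varepsilon|\le1$,
\begin{equation}\label{bounds}
F^{(k)},\ \dot F^{(k)},\ R^{(k)},\ \dot R^{(k)}\ \lesssim\ 1\qquad(k\ge0).
\end{equation}
Also $1/F\lesssim1$, because $G\lesssim|z|^2$.

\paragraph{It vanishes to order $2r$.} For $i\ge1$, (\ref{G}) shows that $\partial_\varepsilon^iG(0,z)$ is a polynomial in $z$ of degree at most $i+2\le3i$. By the chain rule, $\partial_\varepsilon^k\nu_\varepsilon|_{\varepsilon=0}$ is a polynomial of degree at most $3k$. If $k\le2r-2$, then $3k\le6\lfloor d/3\rfloor\le2d$, so $R^{(k)}(0)=0$ by (\ref{exact}). Evenness gives $R^{(2r-1)}(0)=0$.

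These identities hold for every $\theta$, so they hold for $\dot R$ too. Taylor's formula and (\ref{bounds}) give
\[
R(p^{-1/2})\lesssim p^{-r},\qquad \dot R(p^{-1/2})\lesssim p^{-r}.
\]
Both assertions of Proposition~\ref{error} follow since, at $\varepsilon=p^{-1/2}$,
\begin{equation}\label{ratio}
\frac{\tilde f}{f}=1+\frac RF,\qquad
\Big(\log\frac{\tilde f}{f}\Big)^{\displaystyle\cdot}=\frac{\dot R-R\dot F/F}{Q[\nu]} .
\end{equation}
\hfill$\square$

\section{Consistency}

We prove Proposition~\ref{cons}. Put $\Delta=\tilde\ell-\ell$. With probability tending to one, (R2), the inequality $\tilde\ell(\widehat\theta)\ge\tilde\ell(\ML)$, (R4) and Proposition~\ref{error} give
\[
cn\|\widehat\theta-\ML\|^2\le\ell(\ML)-\ell(\widehat\theta)\le\Delta(\widehat\theta)-\Delta(\ML)
\le c^{-1}Cp^{-r}\,\|\widehat\theta-\ML\|\sum_{l=1}^n\kappa_l^N .
\]
By (R3), $n^{-1}\sum_l\kappa_l^N=O_p(1)$. Hence $\|\widehat\theta-\ML\|=O_p(p^{-r})$, and (R2) completes the proof.\hfill$\square$

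\paragraph{Remark on (R4).} The functions $F$ and $F+R$ are even and equal to $1$ at $\varepsilon=0$. So (\ref{bounds}) gives
\begin{equation}\label{one}
Q[\nu]-1\lesssim p^{-1},\qquad \dot F(p^{-1/2})\lesssim p^{-1}.
\end{equation}
If $n=O(p^k)$ and (R3) holds, Markov's inequality bounds the probability that $Q[\nu_l]<1/2$ for some $l$ and $\theta$ by $nE(2C\kappa^N/p)^{k+1}$, which tends to zero.

\section{Sharpness}

In this appendix, constants may depend on the model but not on $n$ or $p$.

\subsection{Proof of Lemma \ref{bias}}

Write $B_\theta=\tau(B_0+\theta B_1)$ and $\Omega_\theta=B_\theta B_\theta^T$. Let $u=\tau B_0b\sim N(0,\Omega_0)$ be the true latent value of a subject, and put $\widehat u=B_\theta\widehat b$. Condition (R1) holds for small $\delta$, and the norm of Section~3 is a fixed multiple of $|\theta|$.

\paragraph{Choice of $\tau$.} Let $\psi(v,\theta,\lambda)=\partial_\theta\Gamma(v,B_\theta,\lambda)$, with $v$ held fixed. Since $\sigma'(t)\ge e^{-|t|}/4$ and the $a_t$ span $\mathbb R^q$,
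\begin{equation}\label{curv}
K''(v)\succeq C^{-1}e^{-C|v|}I .
\end{equation}
Thus $\psi$ is continuous and $|\psi(v,0,0)|\le Ce^{C|v|}$. At $\lambda=0$ the product $BD$ is unchanged when $B$ is rescaled, so $\psi(v,0,0)$ does not depend on $\tau$. By dominated convergence, $\gamma=E\psi(u,0,0)$ tends to $\psi(0,0,0)\ne0$ as $\tau\to0$. Fix $\tau$ such that $\gamma\ne0$.

\paragraph{Conditions (R3) and (R4).} Let $\bar a=p^{-1}\sum_jy_ja_{t(j)}$, where $t(j)$ is the type of item $j$. Then $\widehat u$ minimizes the convex function $K(v)-\bar a^Tv+v^T\Omega_\theta^{-1}v/(2p)$, so
\begin{equation}\label{mode}
K'(\widehat u)+p^{-1}\Omega_\theta^{-1}\widehat u=\bar a .
\end{equation}
Given $u$, the vector $\bar a$ is an average of bounded independent terms and has mean $K'(u)$. By Hoeffding's inequality and the normal tail bound, the event
\[
|\bar a-K'(u)|\le p^{-1/3},\qquad |u|\le(\log p)^{2/3}
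\]
fails with probability $O(p^{-k})$ for every $k$.

On this event the convex function has gradient $O(p^{-1/3})$ at $u$. By (\ref{curv}), its curvature is at least $p^{-o(1)}$ on the unit ball around $u$. Hence, for large $p$, we have $\sup_\theta|\widehat u-u|\le p^{-1/4}$ and $\kappa\le Ce^{C|u|}$. Off the event we still have $\kappa\le Cp$, because $\widehat b=\sum_j\alpha_j\{y_j-\sigma(\eta_j)\}$ and $\widehat\Sigma\preceq I$. This proves (R3), and (R4) follows from the remark in Appendix~B.

\paragraph{Condition (R2).} Let $h_\theta$ be the $N(0,\Omega_\theta)$ density. The law of $y$ given $u$ is free of $\theta$. With expectations taken under $\theta_0=0$, and using Jensen's inequality for the second relation,
\[
\frac{\partial_\theta^kf(y;\theta)}{f(y;0)}=E\Big[\frac{\partial_\theta^kh_\theta(u)}{h_0(u)}\,\Big|\,y\Big],\qquad
\frac{f(y;0)}{f(y;\theta)}\le E\Big[\frac{h_0(u)}{h_\theta(u)}\,\Big|\,y\Big].
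\]
For $0\le k\le3$ and $|\theta|\le\delta$, the ratios inside the expectations are bounded by $W=C(1+|u|)^6e^{C\delta|u|^2}$, with $W\ge1$. For small $\delta$ we have $EW^{12}<\infty$. The first three derivatives of $\log f$ are bounded on $\Theta$ by $C\{E(W\mid y)\}^6$, whose second moment is then bounded uniformly in $p$.

The score at $0$ is $E(S\mid y)$, where $S=\partial_\theta\log h_\theta(u)|_{\theta=0}$. The quadratic polynomial $S$ is nonzero, because $B_0B_1^T+B_1B_0^T\ne0$. Since $\widehat u\to u$ in probability, $S$ is an $L^2$ limit of functions of $y$, and so $E(S\mid y)\to S$ in $L^2$. The Fisher information therefore tends to $J=ES^2>0$. Chebyshev's inequality now gives
\begin{equation}\label{info}
\ell'(0)=O_p(n^{1/2}),\qquad n^{-1}\ell''(0)=-J+o_p(1),\qquad n^{-1}\sup_\Theta|\ell'''|\le C+o_p(1).
\end{equation}
After reducing $\delta$, we have $\ell''\le-nJ/2$ on $\Theta$ with probability tending to one. Together with the bound on $\ell'(0)$, this implies (R2).

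\paragraph{The bias.} In the notation of Appendix~A, $R^{(2r)}(0)/(2r)!=\Gamma(\widehat u,B_\theta,1/p)$. Carry Taylor's formula for $\dot R$ to order $2r+2$, and use (\ref{ratio}) and (\ref{one}). Wherever $Q[\nu]\ge1/2$, this gives
\[
p^r\partial_\theta\log(\tilde f/f)-\frac{d}{d\theta}\Gamma(\widehat u,B_\theta,1/p)\lesssim p^{-1}.
\]
Differentiating (\ref{mode}) gives $d\widehat u/d\theta\lesssim p^{-1}$. The first derivatives of $\Gamma$ at this point are $\lesssim1$, by the triangular matrix argument of Appendix~A. So the total derivative above may be replaced by $\psi(\widehat u,\theta,1/p)$.

The latter quantity is $\lesssim1$, and it converges in probability to $\psi(u,0,0)$, uniformly in $|\theta|\le p^{-1/2}$. By (R3) the convergence also holds in $L^1$. Proposition~\ref{cons} shows that $|\widehat\theta|\le p^{-1/2}$ with probability tending to one. The law of large numbers therefore yields $n^{-1}\Delta'(\widehat\theta)=p^{-r}\{\gamma+o_p(1)\}$. Since $\widehat\theta$ is then an interior maximizer, (\ref{info}) gives
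\[
0=n^{-1}\tilde\ell'(\widehat\theta)=O_p(n^{-1/2})-\{J+o_p(1)\}\widehat\theta+p^{-r}\{\gamma+o_p(1)\}.
\]
With $n=p^{2r+1}$, it follows that $p^r\widehat\theta\to\gamma/J\ne0$ in probability.\hfill$\square$

\subsection{Proof of Proposition \ref{sharp}}

It suffices to find a design for which $\Gamma(0,B,0)$ is not constant on the connected set $\{\det B>0\}$. Its differential is then nonzero at some $B_0$. Each hypothesis of Lemma~\ref{bias} excludes only a proper subspace of matrices $B_1$, so both can be met. Suppose, to the contrary, that $\Gamma(0,B,0)$ is constant on this set for every design.

The design enters only through the tuple of symmetric tensors $(K^{(k)}(0))_{k=2}^{2r+2}$. This tuple is a convex combination of tuples $(\sigma^{(k-1)}(c)\,a^{\otimes k})_k$, where $(c,a)\in\mathbb R\times\mathbb R^q$. The latter include $0$ and span the whole space. Indeed, if $\sum_k\sigma^{(k-1)}(c)H_k(a)\equiv0$ for forms $H_k$ of degree $k$, then separating degrees shows that every $H_k$ is zero. Their convex hull thus has a nonempty interior, in which $K''(0)$ is positive definite and the tuples of designs are dense.

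By continuity, $\Gamma(0,B,0)$ is independent of $B$ throughout this interior. Fix $H=K''(0)$ at an interior point. Since $\Gamma$ is a polynomial in the remaining tensors, it is independent of $B$ for all values of those tensors.

Choose $K^{(3)}(0)[x]=(e_1^TH^{1/2}x)^3$, set the higher tensors to zero, and take $B=H^{-1/2}O$ with $O$ a rotation. Then $D=I$, and $P$ is a fixed positive multiple of $(\omega^Tz)^{6r}$, where $\omega=O^Te_1$ is an arbitrary unit vector. As $E_\phi[P]$ does not depend on $\omega$, neither does $Q[P]$. By homogeneity, $Q[(\omega^Tz)^{6r}]=\chi E_\phi[(\omega^Tz)^{6r}]$ for a constant $\chi$ and all $\omega\in\mathbb R^q$. Comparing coefficients gives
\begin{equation}\label{iso}
Q[z^m]=\chi\,E_\phi[z^m]\qquad\text{for every monomial $z^m$ of degree $6r$.}
\end{equation}
Taking $z^m=z_1^{6r}$ shows that $\chi>0$.

If $s<q$ and $s<3r$, consider $z_1^{6r-2s}z_2^2\cdots z_{s+1}^2$. It has a positive normal moment, while $Q$ vanishes on it by Theorem~\ref{XR}. This contradicts (\ref{iso}).

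Otherwise $s\ge2$ and $d=n_q-1$. Put $i=3r-n_q\in\{0,1,2\}$, and note that $i+1<n_q$ because $n_q\ge3$. The monomial $z_1^{2n_q-2}z_2^{2i+2}$ is integrated exactly, so $\chi=1$. The monomial $z_1^{2n_q}z_2^{2i}$ is not integrated exactly, because the Gauss--Hermite rule is exact up to degree $2n_q-1$ but not in degree $2n_q$. This again contradicts (\ref{iso}).\hfill$\square$

\end{document}
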